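# Approximating Metric Spaces by Trees for min-sum k-Clustering, for All k at Once

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The tree-based algorithms for *min-sum k-clustering* replace an $n$-point metric by a random hierarchically separated tree (HST), at a loss of $O(\log n)$. The tree is drawn without looking at $k$, and all that is needed from it is that it still has a cheap $k$-clustering. We show that the least loss with which this can be done is $\Theta(\log\log n)$. Every metric has a distribution over dominating HSTs that preserves the min-sum optimum within an expected factor $O(\log\log n)$ for every $k$, with no additional clusters. The bound is tight even if arbitrary trees are allowed. For a single tree the least loss is $\log n$, up to powers of $\log\log n$.

## 1. INTRODUCTION

Many clustering problems are first solved on trees and then transferred to general metric spaces by an embedding. This paper asks how much the transfer must cost.

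We consider MIN-SUM $k$-CLUSTERING, introduced by Sahni and Gonzalez [17]. Given an $n$-point metric space $(X,d)$, the task is to partition $X$ into at most $k$ clusters so as to minimize

$$\sum_{C}\ \sum_{\{u,v\}\subseteq C} d(u,v).$$

Write $\mathrm{OPT}_k(d)$ for the minimum. Bartal, Charikar and Raz [5] obtained the first polylogarithmic approximation for arbitrary $k$, by dynamic programming on a random HST [4]. Behsaz et al. [6] improved the ratio to $O(\log n)$, which is the distortion of the embedding of Fakcharoenphol, Rao and Talwar [13]. Constant factors are known with additional clusters [5] or with discarded points [3].

The embedding in these algorithms does not depend on $k$. It preserves the expected cost of *every* clustering. This amounts to preserving every distance, and for that $\log n$ is optimal [4]. The algorithms need less: only that *some* $k$-clustering be cheap in the tree. For one fixed $k$, a tree with constant loss is easily built around an optimal solution. How well can a tree preserve the optimum if it is chosen before $k$?

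We know of no earlier study of this question, and of no bound better than $O(\log n)$. We show that the answer is $\Theta(\log\log n)$. Every metric has a distribution over dominating HSTs $U$ such that

$$\mathbf E\,[\mathrm{OPT}_k(U)]\le O(\log\log n)\cdot \mathrm{OPT}_k(d)\qquad\text{for all }k,$$

and for some metrics no distribution over dominating trees does better. For a single tree the answer lies between $\Omega(\log n/\log\log n)$ and $O(\log n\,(\log\log n)^2)$. For distances, the corresponding answers are $\Theta(\log n)$ and $\Theta(n)$. So the min-sum optimum behaves as if the space had only about $\log n$ points. These are existence results: the construction starts from optimal clusterings, and is not by itself an approximation algorithm.

The closest earlier embeddings improve on $\log n$ for special pairs of points. Abraham, Bartal and Neiman [1] obtain constant average distortion in one ultrametric, which is the case $k=1$. Terminal embeddings [12] preserve distances to $k$ chosen centers within $O(\log k)$, which gains nothing when $k=n^{\Omega(1)}$. A $\log\log n$ term also occurs in the work of Dallal and Krauthgamer [11] on Euclidean dimension reduction for min-sum clustering. Their lower bound, like ours, uses points of rapidly growing multiplicity.

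Our upper bound starts from a count. At any one distance scale only $O(\log n)$ values of $k$ and $O(\log n)$ cluster sizes matter, so there are $O(\log^2 n)$ types of clusters. When the tree separates a point from its center, we send it to another center of the same type. This alone is not enough, because the new cluster may become very large, and the cost is quadratic in its size. We therefore also require the abandoned center to have a neighbor of its type in the tree. Merging such neighbors frees the clusters needed to split the overloaded ones.

Several tools are borrowed:

- the random radius and the telescoping of ball volumes [8, 13];
- partitions by exponential clocks [7, 15];
- the greedy choice of heavy balls [9];
- bottom-up contraction and the minimax argument [2], and the combination of bottom-up with top-down decompositions [10].

## 2. PRELIMINARIES

Balls $B(p,r)$ are closed. We identify an HST with an ultrametric. It is given by a chain of partitions of increasing heights, and the distance between two points is the least height at which they share a set. Rounding heights up to powers of 2 costs a factor 2. A metric $d'$ *dominates* $d$ if $d'\ge d$. An HST does so if every set has $d$-diameter at most its height.

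DEFINITION 1 (LOSS). *A distribution over metrics $d'$ that dominate $d$ has* loss *at most $\alpha$ if $\mathbf E[\mathrm{OPT}_k(d')]\le\alpha\,\mathrm{OPT}_k(d)$ for all $k$.*

The balanced $k$-median objective is within a factor 2 of min-sum [5, Claim 1], so our bounds hold for it as well.

DEFINITION 2 (DEMANDS). *A* demand *$e$ has a tail $v_e$, a head $c_e$, a type, and a positive length $\ell_e\ge d(v_e,c_e)$. The tail and the head are its* ends. *A* $\tau$-head *is the head of some demand of type $\tau$. A partition* serves *a demand $e$ of type $\tau$ if*

- *$v_e$ and $c_e$ lie in the same set, or*
- *the set of $v_e$ contains a $\tau$-head and the set of $c_e$ contains two $\tau$-heads.*

*The* delay *$h_U(e)$ in an HST $U$ is the least $h$ for which the partition into $U$-balls of radius $h$ serves $e$.*

A served demand stays served when the partition is coarsened. The following lemma turns small delays into clusters of controlled size.

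LEMMA 1. *Consider $q$ disjoint clusters of at most $s$ points, each containing a center. Let the demands of type $\tau$ lead from each of their points $v$ to its center, and let $h(v)$ be the delays in an HST $U$. Then these points can be partitioned into at most $q$ sets of size at most $14s$, each with a center in $X$, so that the total $U$-distance to the centers is at most $4\sum_v h(v)$.*

PROOF. Assign $v$ to its own center if that is within $U$-distance $h(v)$. Otherwise call $v$ *displaced* and assign it to another center within $h(v)$. The original center of a displaced point $v$ has another center within $h(v)$.

At each center, list the displaced points by increasing $h$. While at least $6s$ remain, remove the first $3s$ as a *block*, which keeps this center. Let $H_1\le\dots\le H_b$ be the largest values of $h$ in the blocks, over all centers. Each block is followed in its list by $3s$ points with no smaller $h$, so
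$$3s\sum_iH_i\le\sum_vh(v).$$
At most $7s$ points are left at each center.

Now repeatedly match the two $U$-closest unmatched centers, at distances $g_1\le g_2\le\cdots$. We claim that $g_i\le H_i$ for $i\le b$. The first $i$ blocks contain $3si$ points, so these points have at least $3i$ distinct original centers. Each of those has another center within $H_i$. A $U$-ball of radius $H_i$ with $p\ge2$ centers contains $\lfloor p/2\rfloor\ge p/3$ matched pairs. Hence at least $i$ pairs are matched at distance at most $H_i$.

For each of the first $b$ pairs, move the points left at one center to the other. This saves $b$ sets, one for each block. The total distance is at most $\sum_vh(v)+7s\sum_ig_i\le4\sum_vh(v)$. $\square$

## 3. A DOUBLY LOGARITHMIC UPPER BOUND

We build the tree from the bottom up, one window of scales at a time. Fix $\mu=10^5$, $\gamma=10^{-12}$ and $\rho_t=\mu^t$. No constant is optimized. The next lemma describes one window.

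LEMMA 2. *There is an absolute constant $c_0$ with the following property. Let a finite metric space $(Y,d)$ carry demands of at most $K$ types, with lengths $\ell_e\ge1$ and weights $w_e>0$, such that every point is an end of a demand. Let $V=\sum_ew_e\ell_e$, and let $V_+$ be the part of this sum with $\ell_e>1$. Let $M=\mu^{2J}\ge(2K)^{c_0}$ for an integer $J$.*

*Then there are $T\in\{J+1,\dots,2J\}$ and partitions $\mathcal P_1,\dots,\mathcal P_{T+1}$ of $Y$, each refining the next, such that the sets of $\mathcal P_t$ have diameter at most $\rho_{t+1}/4$, and*

*(a) $\sum_ew_e\,\rho_{t(e)}\le O(\log M)\,V$, where $t(e)$ is the first level that serves $e$, or $T+1$ if none does;*

*(b) the demands not served by $\mathcal P_{T+1}$ have total weight at most $(3\gamma V+6V_+)/\rho_T$.*

Part (a) bounds the cost inside the window. The small coefficient $\gamma$ in (b) will make the cost of demands inherited from earlier windows decay geometrically.

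Sections 3.1–3.3 prove Lemma 2, and assume that $M$ is large. Let $w(p)$ be the total weight of the demands with an end at $p$, so that $w(Y)\le2V$. Put
$$W(p,r)=w(B(p,r)),\qquad \Delta_t=500\rho_t,\qquad \lambda_t=2\ln M/\Delta_t.$$
At level $t$, call a point $p$

- *cheap* if $w(p)\le W(p,\rho_t)/M^2$;
- *tame* if $W(p,20\Delta_t)\le M^2\,W(p,\Delta_t)$.

A cheap point stays cheap at higher levels. Since $20\Delta_t\le\rho_{t+1}$, a point that is not cheap at level $t+1$ is tame at level $t$.

### 3.1 A random partition for one scale

Fix $t$ and write $\Delta=\Delta_t$ and $\lambda=\lambda_t$. Let $f(s)=1$ for $s\le0$, $f(s)=e^{-\lambda s}$ for $0<s\le8\Delta$, and $f(s)=0$ for $s>8\Delta$.

Choose $r$ uniformly in $[\Delta,2\Delta]$. Independently, choose exponential variables $\xi_x$ of mean 1 for all $x\in Y$. The *rate* of $x$ at $v$ is $a_x(v)=w(x)f(d(v,x)-r)$, and its *time* at $v$ is $\xi_x/a_x(v)$.

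A point is *active* if it is within distance $r$ of a tame point. An active point joins the *cell* of the $x$ with the least time at it. The inactive points form the *remainder*. The cells and the remainder make up a partition $\mathcal Q_t$. Cells have diameter at most $20\Delta$.

The function $Z_p(r)=\sum_xw(x)f(d(p,x)-r)$ is nondecreasing. For $\ell\le\rho_t$ and any nondecreasing $F$ we have

$$\mathbf E_r[F(r+\ell)-F(r-\ell)]\le\frac{\ell}{250\rho_t}\bigl(F(2\Delta+\ell)-F(\Delta-\ell)\bigr),\tag{1}$$

$$W(p,\rho_t)\le Z_p(\Delta-\ell)\le Z_p(2\Delta+\ell)\le W(p,11\Delta)\le W(p,\rho_{t+1}).\tag{2}$$

LEMMA 3. *Let $d(v,p)\le\ell\le\rho_t$.*

*(i) Given an $r$ for which $v$ and $p$ are active, they are separated with probability at most $\ln\bigl(Z_p(r+\ell)/Z_p(r-\ell)\bigr)$.*

*(ii) $\mathcal Q_t$ separates them with probability $O(\log M)\,\ell/\rho_t$. If $p$ is tame, the probability is at most $\frac{\ell}{250\rho_t}\ln\frac{W(p,\rho_{t+1})}{W(p,\rho_t)}$.*

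*(iii) A ball $B(u,s)$ with $s\le5\rho_t$ meets at most $\exp(3\lambda s+M^{-6})$ sets of $\mathcal Q_t$ in expectation.*

PROOF. (i) Write $a_x$ and $b_x$ for the rates at $v$ and $p$. If both are positive, both points choose $x$ with probability
$$\Bigl(\sum_y\max\{a_y/a_x,\,b_y/b_x\}\Bigr)^{-1}\ge\frac{\min\{a_x,b_x\}}{\sum_y\max\{a_y,b_y\}}.$$
The sum over $x$ is at least $Z_p(r-\ell)/Z_p(r+\ell)$. Now use $1-z\le\ln(1/z)$.

(ii) If $p$ is tame, both points are always active, and the bound follows from (i), (1) and (2). In general, exactly one of them is active with probability at most $\ell/\Delta$. If $p$ can be active, some tame $y$ is within $2\Delta$ of it. Then $Z_p(\Delta-\ell)\ge M^{-6}W(y,\Delta)$ and $Z_p(2\Delta+\ell)\le M^2W(y,\Delta)$. Apply (i) and (1).

(iii) Fix an $r$ for which the ball contains an active point. Some tame $y$ is within $2\Delta+s$ of $u$, so $Z_u(r-s)\ge M^{-6}W(y,\Delta)$. On the ball, the rate of $x$ lies between $a_x^-$ and $a_x^+$, where $a_x^\pm=w(x)f(d(u,x)-r\mp s)$. So the cell of $x$ meets the ball with probability at most
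$$\frac{a_x^+}{a_x^++\sum_{z\ne x}a_z^-}\le\frac{a_x^+}{Z_u(r-s)}.$$
If $a_x^->0$, then $a_x^+\le e^{2\lambda s}a_x^-$. If $a_x^-=0<a_x^+$, then $a_x^+\le M^{-14}w(x)$ and $x\in B(y,20\Delta)$. The expected number of cells met is thus at most $e^{2\lambda s}+M^{-6}$. Finally, the ball contains both active and inactive points with probability at most $2s/\Delta\le\lambda s$. $\square$

### 3.2 Groups and repairs

Choose $T$ uniformly in $\{J+1,\dots,2J\}$, and then $\mathcal Q_1,\dots,\mathcal Q_T$ independently. Let $\mathcal Q_{T+1}=\{Y\}$, regarded as a remainder. Let $\mathcal A_t$ be the common refinement of $\mathcal Q_t,\dots,\mathcal Q_{T+1}$. Its sets may have large diameter, so we subdivide them into *groups*. The groups of level $t$ will have diameter at most $20\Delta_t\le\rho_{t+1}$.

The groups of level 0 are the singletons. For $t=1,\dots,T+1$, let $m_t(y)=W(y,2\rho_t)$. Scan $Y$ in order of decreasing $m_t$, and keep each point that is farther than $4\rho_t$ from all points kept before. The resulting set $N_t$ is not random, and
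$$\sum_{x\in N_t}m_t(x)\le w(Y),$$
because the balls involved are disjoint.

In each group of level $t-1$, take the member $y$ with the largest $m_t$. Label the group by a point $x\in N_t$ with $d(x,y)\le4\rho_t$ and $m_t(x)\ge m_t(y)$. A *unit* of level $t$ is the union of the groups of level $t-1$ that have a given label $x$ and lie in a given set of $\mathcal A_t$. It is contained in $B(x,5\rho_t)$. The groups of level $t$ are

- the sets of $\mathcal A_t$ that lie in a cell of $\mathcal Q_t$, and
- the units that lie in the remainder of $\mathcal Q_t$.

We now move a few heads. Initially no point is marked. To *repair* a set $H$ for a type $\tau$ and a set of demands $D$, perform two steps.

1. If a demand of type $\tau$ in $D$ has its tail in $H$ and an unmarked head, mark one such head and attach it to $H$.
2. If a demand of type $\tau$ in $D$ has an unmarked head in $H$, mark one such head and attach it to $H$.

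Let $D_t$ consist of the demands of length at most $\rho_t$ whose heads are cheap at level $t$. For $t=1,\dots,T+1$, repair every unit of level $t$ for every type and $D_t$. Section 3.3 adds repairs of some cells at level $T$.

The partition $\mathcal P_t$ is obtained from the groups of level $t$ as follows. Unmarked points stay in place. A point attached to $H$ at a level up to $t$ goes to the group containing $H$. A point attached at a higher level is a singleton. These partitions form a chain, and their diameters are at most $20\Delta_t+2\rho_t\le\rho_{t+1}/4$.

Call a demand *intact* if neither end is ever marked. The definition of a repair gives:

(R) *Let $e\in D$ be intact and of type $\tau$. Repairing a set that contains an end of $e$, for $\tau$ and $D$, attaches to it a $\tau$-head other than $c_e$.*

LEMMA 4. *For $t\le T+1$, every intact demand in $D_t$ is served by $\mathcal P_t$. Given $T$, the points marked in repairs of units have expected weight at most $2K(T+1)M^{-3/2}w(Y)$.*

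PROOF. The first statement follows from (R), applied to the units of the two ends.

A unit of level $t$ with label $x$ marks at most $2K$ points. Each is cheap and within $\rho_t$ of a member $v$ of the unit. Its weight is therefore at most $m_t(v)/M^2\le m_t(x)/M^2$.

The number of units with label $x$ is at most the number of sets of $\mathcal A_t$ that meet $B(x,5\rho_t)$. By Lemma 3(iii) and independence, its expectation is at most
$$\prod_{i=t}^T\exp(15\lambda_i\rho_t+M^{-6})\le\sqrt M.$$
Sum over $x\in N_t$ and over $t$. $\square$

### 3.3 Short demands at the top of a window

For part (b), demands of length 1 must fail much less often than once in $\rho_T$. On a long path no head is cheap, and edges are cut at roughly that rate. We use the fact that a cell needs repair only when the *first* head of some type lies on its boundary.

In this section $\Delta,\lambda,r,\xi_x$ refer to $\mathcal Q_T$, and $T$ and $r$ are fixed. Since $\Delta\ge\sqrt M$, we have $\lambda\le0.01$.

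Call $c$ *light* if it is the head of a demand of length 1, is not cheap at level $T+1$, and satisfies $Z_c(r+1)>M^\gamma w(c)$. A light point is tame, so all of $B(c,1)$ is active. For light $c$ put
$$B_c=B(c,r+7\Delta),\qquad Z'_c=\sum_{y\in B_c}a_y(c),\qquad\sigma_c=\frac{5\ln M}{Z'_c}.$$

On $B(c,1)$, the rate of a point $y\in B_c$ is within a factor $e^\lambda$ of $a_y(c)$. The rate of a point $y\notin B_c$ is at most $2M^{-14}w(y)$, and is zero unless $y\in B(c,11\Delta)$. By tameness $W(c,11\Delta)\le M^2Z'_c$. It follows that $Z_c(r+1)\le2Z'_c$, and so

$$w(c)\le\frac{10\ln M}{M^\gamma\sigma_c}.\tag{3}$$

Call a light point $c$

- *calm* if $\xi_y>4\sigma_cM^{-14}w(y)$ for all $y\in B(c,11\Delta)\setminus B_c$;
- *fast* if some $y\in B_c$ has time at most $\sigma_c$ at $c$.

The first property fails with probability at most $20M^{-12}\ln M$, and the second with probability $M^{-5}$. For $x\in B_c$ define
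$$\kappa_x(c)=a_x(c)\cdot\min\Bigl\{\sigma_c,\ \min_{y\in B_c\setminus\{x\}}\frac{\xi_y}{a_y(c)}\Bigr\}.$$

CLAIM 1. *Let $c$ be light and calm.*

*(i) If $x\in B_c$ and $\xi_x<e^{-2\lambda}\kappa_x(c)$, then the cell of $x$ contains $B(c,1)$.*

*(ii) If $c$ is fast and the cell of $x$ meets $B(c,1)$, then $x\in B_c$, $\ \xi_x\le e^{2\lambda}\kappa_x(c)$, and $w(c)\le11M^{-\gamma}\ln M\cdot w(x)/\xi_x$.*

PROOF. By calmness, points outside $B_c$ have time more than $2\sigma_c$ throughout $B(c,1)$. The time of a point of $B_c$ differs there from its time at $c$ by a factor at most $e^\lambda$. This gives (i).

In (ii), let $v\in B(c,1)$ lie in the cell of $x$. Since $c$ is fast, the least time at $v$ is at most $e^\lambda\sigma_c$, so $x\in B_c$. Passing from times at $v$ to times at $c$ gives $\xi_x\le e^{2\lambda}\kappa_x(c)\le e^{2\lambda}w(x)\sigma_c$. Now use (3). $\square$

Let $\kappa^*(x,\tau)$ be the maximum of $\kappa_x(c)$ over the calm light $\tau$-heads $c$ with $x\in B_c$. Neither this set of heads nor these values depend on $\xi_x$. Call $(x,\tau)$ *critical* if the set is nonempty and
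$$e^{-2\lambda}\kappa^*(x,\tau)\le\xi_x\le e^{2\lambda}\kappa^*(x,\tau).$$

Let $D^*$ consist of the demands of length 1 whose ends are separated by $\mathcal Q_T$ and whose heads are light, calm and fast. For each critical $(x,\tau)$, repair the cell of $x$ for $\tau$ and $D^*$. Note that the cells of $\mathcal Q_T$ are groups of level $T$.

LEMMA 5. *Every intact demand in $D^*$ is served by $\mathcal P_T$. Given $T$, the points marked in repairs of cells have expected weight at most $88K\lambda M^{-\gamma}\ln M\cdot w(Y)$.*

PROOF. Let $e\in D^*$ be intact and of type $\tau$, and let the cell of $x$ contain an end of $e$. It suffices to find a $\tau$-head other than $c_e$ in the corresponding set of $\mathcal P_T$. If $(x,\tau)$ is critical, (R) provides one.

Otherwise, Claim 1(ii) for $c_e$ gives $\xi_x\le e^{2\lambda}\kappa^*(x,\tau)$, and therefore $\xi_x<e^{-2\lambda}\kappa^*(x,\tau)$. Let $c$ attain this maximum. By Claim 1(i), the cell contains $B(c,1)$. So $c$ is not the head of any demand in $D^*$, and in particular $c\ne c_e$. Nor is $c$ cheap at any level up to $T+1$. Hence $c$ is never marked, and it is the required head.

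A critical pair $(x,\tau)$ marks at most two points, and Claim 1(ii) bounds the weight of each. Conditioning on all variables except $\xi_x$,
$$\mathbf E\Bigl[\frac{\mathbf 1[(x,\tau)\text{ is critical}]}{\xi_x}\Bigr]\le\int_{e^{-2\lambda}\kappa^*}^{e^{2\lambda}\kappa^*}\frac{ds}{s}=4\lambda.$$
Sum over $x$ and $\tau$. $\square$

PROOF OF LEMMA 2. We have $\rho_T\le M$ and $\lambda_T\rho_T=(\ln M)/250$. By Lemmas 4 and 5,
$$\mathbf E\Bigl[\rho_T\sum_{e\text{ not intact}}w_e\Bigr]\le O(KM^{-\gamma}\log^2M)\,V\le\gamma V/2,$$
if $c_0$ is large enough. This accounts for the demands that are not intact, in both parts. Consider a demand $e$ with length $\ell$ and head $c$. We bound its contribution on the event that it is intact.

*Part (a).* Fix $T$. Let $t_0\ge1$ be least with $\rho_{t_0}\ge\ell$. Let $t_1\ge t_0$ be the least level at which $c$ is cheap, or $\infty$. Let $j$ be the highest level in $[t_0,T]$ at which $\mathcal Q_j$ separates the ends, or $t_0-1$ if there is none. Then
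$$t(e)\le\min\{t_1,\ j+2\}.$$
The first bound is Lemma 4. The second is trivial if $j\ge T$. Otherwise the ends share a set of $\mathcal A_{j+1}$. If $c$ is tame at level $j+1$, this set is a group. If it is not, then $t_1\le j+2$.

Let $q_j$ be the probability that $\mathcal Q_j$ separates the ends. The expected contribution of $e$, per unit weight, is at most
$$\mu^2\ell+\sum_{j=t_0}^Tq_j\min\{\rho_{t_1},\rho_{j+2}\}.$$
For $j\le t_1-2$ the head is not cheap at level $j+1$. So it is tame at level $j$, and $W(c,\rho_{j+1})<M^2w(c)$. By the second bound in Lemma 3(ii), these terms telescope to $O(\ell\log M)$. By the first bound, the terms with $j\ge t_1-1$ are dominated by a geometric series of sum $O(\ell\log M)$.

*Part (b).* We bound $\mathbf E[\rho_T\mathbf 1[e\text{ is intact and unserved}]]$. Values of $T$ with $\rho_T<\ell$ contribute at most $\ell$, and do not occur if $\ell=1$. For other $T$, Lemma 4 shows that $e$ can be unserved only if $c$ is not cheap at level $T+1$. In that case $c$ is tame at level $T$, so $\mathcal Q_T$ must also separate the ends. Lemma 3(ii) telescopes over these $T$, which contribute at most
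$$\frac1J\cdot\frac{\ell}{250}\cdot2\ln M=\frac{4\ln\mu}{250}\,\ell\le\ell.$$
So the demands with $\ell>1$ contribute at most $2V_+$.

Now let $\ell=1$. If $c$ is light, Lemma 5 leaves only the event that $c$ is not calm or not fast. This contributes at most $2M^{-4}$.

If $c$ is not light, then $Z_c(r+1)\le M^\gamma w(c)$. Put $\phi(z)=\ln\min\{z,M^\gamma w(c)\}$. By Lemma 3(i), the ends are separated with probability at most $\phi(Z_c(r+1))-\phi(Z_c(r-1))$. By (1) and (2), this case contributes at most
$$\frac1{250J}\sum_{T}\Bigl(\phi(W(c,\rho_{T+1}))-\phi(W(c,\rho_T))\Bigr)\le\frac{\gamma\ln M}{250J}\le\frac\gamma{10}.$$

Altogether, $\rho_T$ times the unserved weight has expectation at most $\gamma V+2V_+$. By Markov's inequality, some outcome is within a factor 3 of the bounds in both parts. $\square$

### 3.4 Joining the windows

The total number of types may be large, provided that few occur at each scale.

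LEMMA 6. *Let $(X,d)$ carry $m\ge4$ demands. Suppose that for every $x>0$ at most $K$ types have a demand with length in $[x,2x]$, and put $\Lambda=\log(2K\log m)$.*

*(i) Let weights satisfy $w_e\ell_e\ge V/(10m)$, where $V=\sum_ew_e\ell_e>0$. There are a dominating HST $U$ and a number $\Gamma=2^{O(\Lambda\log m)}$ such that for all $0<x\le y$,*
$$\sum_{e:\,\ell_e\in[x,y]}w_eh_U(e)\le O(\Lambda)\Bigl(\frac Vm+\sum_{e:\,\ell_e\in[x/\Gamma,\,y\Gamma]}w_e\ell_e\Bigr).$$

*(ii) There is a distribution over dominating HSTs with $\mathbf E[h_U(e)]\le O(\Lambda)\,\ell_e$ for every $e$.*

PROOF. (i) Let $M$ be the least even power of $\mu$ above $(2K\log m)^{c_1}$, for a large constant $c_1$.

*Phases.* Phase $j$ starts with a partition $\mathcal X_j$ into sets of diameter at most $R_j$. Initially the sets are singletons, and $R_0$ is half the least length. A demand is *live* if $\mathcal X_j$ does not serve it and $\ell_e\le\mu^2MR_j$. A live demand is *old* if $\ell_e\le R_j$, and *new* otherwise. Its current weight is $2^aw_e$, where $a$ counts the earlier phases in which it was old.

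If no demand is live, keep the partition and set $R_{j+1}=\mu^2MR_j$. Otherwise let $Y$ contain one representative of each set that contains an end of a live demand, with the metric $d/(3R_j)$. Move the ends of the live demands to their representatives. Give these demands their current weights and the lengths $\max\{1,\ell_e/R_j\}$, which is allowed by the triangle inequality. Apply Lemma 2. We check the number of types below.

Each $\mathcal P_t$ induces a coarsening of $\mathcal X_j$, to which we give height $R_j\rho_{t+1}$. Its diameters are at most $3R_j\rho_{t+1}/4+2R_j\le R_j\rho_{t+1}$. It serves every demand that $\mathcal P_t$ serves, since distinct representatives stand for disjoint sets. The last of these coarsenings is $\mathcal X_{j+1}$, and $R_{j+1}=R_j\rho_{T+2}$. Thus
$$\mu^2\sqrt M\,R_j<R_{j+1}\le\mu^2MR_j.$$
Once all demands are served, close the chain with $\{X\}$ at a sufficient height.

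*Decay.* Let $S_j$ be $R_j$ times the current weight of the old demands. Let $V_j$ be the sum of $w_e\ell_e$ over the new ones. A demand is new in at most two phases, so $\sum_jV_j\le2V$. An old demand of phase $j+1$ was live in phase $j$ and was left unserved. By Lemma 2(b),

$$S_{j+1}\le2\mu^2\bigl(3\gamma(S_j+V_j)+6V_j\bigr)\le S_j/2+13\mu^2V_j.\tag{4}$$

Since $S_0=0$, we get $S_j=O(V)$. An old demand contributes at least $2^aV/(10m)$ to $S_j$. So every demand is live for at most $a^*=\lceil\log_2m\rceil+O(1)$ phases.

It follows that the live demands of phase $j$ have lengths between $R_j(\mu^2M)^{-a^*}$ and $\mu^2MR_j$. They have $O(K\log m\log M)$ types, so Lemma 2 applies if $c_1$ is large. The bound on $S_j$ uses only earlier phases, so this is a valid induction.

*Cost.* A demand first served in a phase $j$ in which it is not live has delay at most $R_{j+1}<\ell_e$. By Lemma 2(a), the live demands first served in phase $j$ have $\sum w_eh_U(e)\le O(\Lambda)(S_j+V_j)$.

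Demands with length in $[x,y]$ are live only in the phases $j_1,\dots,j_2$ for which $x/(\mu^2M)\le R_j\le y(\mu^2M)^{a^*}$. By (4),
$$\sum_{j=j_1}^{j_2}(S_j+V_j)=O\Bigl(2^{-a^*}V+\sum_{j=j_1-a^*}^{j_2}V_j\Bigr).$$
This proves (i) with $\Gamma=(\mu^2M)^{a^*+1}$.

(ii) Given a probability vector $(p_e)$, apply (i) with $w_e=(p_e+1/m)/\ell_e$ and an interval containing all lengths. We get $\sum_ep_eh_U(e)/\ell_e=O(\Lambda)$. The construction has finitely many possible outputs, so the minimax theorem gives the distribution. $\square$

Lemmas 1 and 6 together give the main result.

THEOREM 1. *Every $n$-point metric space has a distribution over dominating HSTs with loss $O(\log\log n)$. It also has a single dominating HST with loss $O(\log n\,(\log\log n)^2)$.*

PROOF. The case $k\ge n$ is trivial. Let $I$ be the set of integers $j$ such that $\mathrm{OPT}_k(d)\in(2^{j-1},2^j]$ for some $k$. For $j\in I$, take an optimal clustering for the least such $k$. In each of its clusters $C$ choose the center $c\in C$ that minimizes $\sum_{v\in C}d(v,c)$. By averaging, as in [5], $|C|\sum_{v\in C}d(v,c)$ is at most twice the cost of $C$.

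For $v\in C$, let $s_j(v)$ be $|C|$ rounded up to a power of 2. Create a demand $e_{j,v}$ from $v$ to $c$, of type $(j,s_j(v))$ and length $\ell_{j,v}=d(v,c)+2^j/n^2$. Then

$$\sum_vs_j(v)\,\ell_{j,v}\le6\cdot2^j\qquad\text{and}\qquad2^j/n^2\le\ell_{j,v}\le2^{j+1}.\tag{5}$$

There are $m=n|I|\le n^2$ demands. Lemma 6 applies with $K=O(\log^2n)$, so $\Lambda=O(\log\log n)$.

Let $\mathrm{OPT}_k(d)\in(2^{j-1},2^j]$. Apply Lemma 1 to each type $(j,s)$. This gives at most $k$ sets in all. The min-sum cost of a set is at most its size times its total distance to any center. Hence for every HST $U$,

$$\mathrm{OPT}_k(U)\le56\sum_vs_j(v)\,h_U(e_{j,v}).\tag{6}$$

Lemma 6(ii), (5) and (6) give the first statement.

For the second, give $e_{j,v}$ the weight $s_j(v)/2^j+1/(n\ell_{j,v})$. For each $j$ the sum of $w_e\ell_e$ is at most 7, and each term is at least $1/n\ge V/(7m)$. Apply Lemma 6(i) with $[x,y]=[2^j/n^2,2^{j+1}]$. Only $O(\Lambda\log n)$ indices of $I$ have a length in $[x/\Gamma,y\Gamma]$. So the right side of (6) is $O(\Lambda^2\log n)\,2^j$, for all $j$ in the same tree. $\square$

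## 4. LOWER BOUNDS

We encode a graph with $L$ edges in an instance with $L^{O(L)}$ points. Each piece of the graph is tested by its own value of $k$.

### 4.1 The instance

Let $G$ be a connected simple graph with $L$ edges of unit length, numbered $1,\dots,L$, where $L$ is large. Put $A=L^3$ and $B=L^9$, and let $n\ge2B^{3L+1}$. We first define $4L$ *sites*, each with a mass.

- There is a *hub* for each end of each edge. Number the hubs $g_1,\dots,g_{2L}$ so that those at a common vertex are consecutive. Hub $g_i$ has mass $Q_i=B^{L+1+i}$, except that $Q_{2L}$ is increased to make the total mass of all sites $n$. Hubs at the same vertex are at distance $1/L$. Other hubs are at the distance of their vertices in $G$.
- Each hub $g_i$ has a *satellite*. If $g_i$ belongs to edge $t$, its satellite has mass $B^t$ and is joined to $g_i$ by a pendant edge of length $AB^t/Q_i$.

Distinct sites are at least $1/n$ apart. Replace each site by as many points as its mass, at mutual distance $n^{-5}$. All pairs inside sites together cost at most $n^{-3}$.

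The *price* of two sites is the product of their masses and their distance. A *link* is one of the following: the two satellites of an edge, a satellite and its hub, or two consecutive hubs at a vertex. There are at most $5L$ links.

CLAIM 2. *For every link, of price $\pi$, there are a number $k$ and a set $D$ of $k+1$ sites containing the link, such that $\mathrm{OPT}_k(d)\le4\pi$ and every other pair in $D$ has price at least $A\pi/2$.*

PROOF. A satellite of edge $t$ and its hub have price $AB^{2t}$. So joining all satellites of the edges before $t$ to their hubs costs at most $B^{2t}$. Among the hubs and the satellites of edges $t,\dots,L$, every pair that is not a link of the first two kinds has price at least $B^{2t+1}/L\ge A^2B^{2t}$. In the clusterings below, sites that are not mentioned form their own clusters.

*The two satellites of edge $t$.* Here $B^{2t}\le\pi\le2B^{2t}$. Let $D$ consist of all hubs and the satellites of edges $t,\dots,L$. Join the two satellites, and join the earlier satellites to their hubs.

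*A satellite of edge $t$ and its hub.* Here $\pi=AB^{2t}$. Let $D$ consist of all hubs, this satellite, and the satellites of later edges. Join all satellites of edges $1,\dots,t$ to their hubs.

In both cases there are $|D|-1$ clusters, and both bounds follow from the estimates above.

*Hubs $g_i$ and $g_{i+1}$.* Here $\pi=Q_iQ_{i+1}/L$. Let $D=\{g_i,\dots,g_{2L}\}$. Its other pairs have price at least $B\pi$. Put $g_1,\dots,g_{i+1}$ in one cluster, and join every satellite to its hub. This gives $|D|-1$ clusters. The large cluster has mass at most $2Q_{i+1}$ and diameter at most $2L$, and its sites outside the link have mass at most $3Q_i/B$. So its pairs of sites cost at most $2\pi$. Everything else costs at most $4AB^{2L}+1\le\pi$. $\square$

### 4.2 From loss to distortion

We use two known bounds. Both allow trees with additional vertices.

- The diamond graph with $L=4^i$ edges has, in every distribution over dominating trees, an edge of expected length $\Omega(\log L)$ [14].
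- The cycle with $L$ edges has, in every dominating tree, an edge of length $\Omega(L)$ [16].

THEOREM 2. *For every large $n$ there is an $n$-point metric space for which every distribution over dominating tree metrics has loss $\Omega(\log\log n)$. There is also one for which every single dominating tree metric has loss $\Omega(\log n/\log\log n)$.*

PROOF. Let $L$ be the largest power of 4 with $2B^{3L+1}\le n$, so that $L=\Theta(\log n/\log\log n)$. Suppose that a random tree metric $d'$ has loss $\alpha$. We may assume $\alpha\le L$.

Choose a uniformly random representative from each site, independently. The *stretch* of a link is the $d'$-distance of its representatives divided by their $d$-distance.

Fix a link, and take $k$ and $D$ from Claim 2. For fixed $d'$, consider any $k$-clustering. For each pair of sites in $D$ whose representatives share a cluster, multiply the $d'$-distance of the representatives by the two masses. The expected sum of these products is at most the cost of the clustering. Since $|D|=k+1$, there is always such a pair. Therefore $\mathrm{OPT}_k(d')\ge\pi\,\mathbf E[\min\{\text{stretch},A/2\}]$. Taking expectations over $d'$ as well,

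$$\mathbf E[\min\{\text{stretch},A/2\}]\le4\alpha.\tag{7}$$

Map each vertex of $G$ to the representative of its first hub. Then $d'$ dominates the metric of $G$. Adjacent vertices are joined by a path of links of total $d$-length at most 4.

Let $G$ be the diamond graph. By (7), some link has stretch at least $A/2$ with probability at most $40L\alpha/A\le1/2$. Condition on the opposite event. Each link then has expected stretch at most $8\alpha$, so each edge of $G$ has expected length at most $32\alpha$. Hence $\alpha=\Omega(\log L)$.

Now let $G$ be the cycle and let $d'$ be a single tree. We have $\mathrm{OPT}_{4L}(d')\le\alpha n^{-3}\le n^{-2}$. Distinct sites are at least $1/n$ apart, so the optimal clusters are the sites, and each site has $d'$-diameter at most $n^{-2}$. The choice of representatives therefore changes a stretch by at most 1. By (7), every link has stretch at most $5\alpha$ for every choice. So each edge of $G$ has length at most $20\alpha$, and $\alpha=\Omega(L)$. $\square$

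## 5. CONCLUDING REMARKS

Theorems 1 and 2 determine, up to a constant factor, how well a random tree chosen before $k$ can preserve the min-sum optimum. For a single tree they leave a gap of $(\log\log n)^3$.

Because Lemma 1 preserves cluster sizes, the method also applies to $k$-median with a uniform capacity $u$, where each cluster contains its center. Round $u$ up to a power of 2. For each such capacity and each range $(2^{j-1},2^j]$ of optimal values, add one type, taken from the least $k$ in that range, with lengths $d(v,c)+2^j/n$. This adds $O(\log^2n)$ types per scale. A single random HST therefore also preserves these optima within $O(\log\log n)$, for all $k$ and $u$, with $k$ clusters of size at most $28u$. The case $u=n$ is ordinary $k$-median.

The proof of Theorem 1 uses optimality only to compare costs. Started from $\beta$-approximate clusterings, it gives loss $O(\beta\log\log n)$. It would be interesting to obtain such a distribution directly from the metric, without computing any clustering first.

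## 6. REFERENCES

[1] I. Abraham, Y. Bartal, and O. Neiman. Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion. In *Proc. SODA*, 2007.

[2] N. Alon, R. Karp, D. Peleg, and D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM Journal on Computing*, 24(1), 1995.

[3] S. Banerjee, R. Ostrovsky, and Y. Rabani. Min-sum clustering (with outliers). In *Proc. APPROX*, 2021.

[4] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *Proc. FOCS*, 1996.

[5] Y. Bartal, M. Charikar, and D. Raz. Approximating min-sum $k$-clustering in metric spaces. In *Proc. STOC*, 2001.

[6] B. Behsaz, Z. Friggstad, M. Salavatipour, and R. Sivakumar. Approximation algorithms for min-sum $k$-clustering and balanced $k$-median. *Algorithmica*, 81, 2019.

[7] N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *Proc. STOC*, 2013.

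[8] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *Proc. SODA*, 2001.

[9] M. Charikar, S. Khuller, D. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *Proc. SODA*, 2001.

[10] M. Cohen, G. Miller, J. Pachocki, R. Peng, and S. Xu. Stretching stretch. arXiv:1401.2454, 2014.

[11] A. Dallal and R. Krauthgamer. Dimension reduction and coresets for min-sum $k$-clustering. arXiv:2610.38920, 2026.

[12] M. Elkin, A. Filtser, and O. Neiman. Terminal embeddings. *Theoretical Computer Science*, 697, 2017.

[13] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

[14] A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 24(2), 2004.

[15] G. Miller, R. Peng, and S. Xu. Parallel graph decompositions using random shifts. In *Proc. SPAA*, 2013.

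[16] Y. Rabinovich and R. Raz. Lower bounds on the distortion of embedding finite metric spaces in graphs. *Discrete & Computational Geometry*, 19(1), 1998.

[17] S. Sahni and T. Gonzalez. P-complete approximation problems. *Journal of the ACM*, 23(3), 1976.
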